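# What Sliding-Mode Dispatch in Grid-Connected Microgrids Remembers About the Regulation Signal

Claude

*Autonomous unpublished manuscript*

***Abstract*—A microgrid that provides frequency regulation can usually meet a request with many different dispatches. The sliding-mode control laws of Fooladivanda, Zholbaryssov, and Domínguez-García, which solve a box-constrained network flow problem, select one that depends on earlier requests. We characterize this memory. For every network, all rational gains, and every finite alphabet of request profiles, we prove that the set-points can be predicted to any prescribed accuracy, over an infinite horizon, by a counter-free finite automaton. No incremental asymptotic stability is assumed. Conversely, when the profiles are sufficiently long pulses of heights $1,\dots,A$ and the gains are at least $2A$, we realize every counter-free automaton in a purpose-built meshed microgrid with one tie-line and two generators. For these pulses, the properties of the history that some such controller with rational gains retains at finite measurement precision are therefore exactly the star-free languages. We also show that, for bounded requests, the discretized laws have a first-order error uniformly in time.**

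***Index Terms*—Microgrids, sliding mode control, hysteresis, symbolic models, star-free languages.**

## I. Introduction

A grid-connected microgrid can sell frequency regulation by coordinating its distributed energy resources (DERs) so that its tie-line power follows a signal from the system operator. In [1], the authors replace the cycle constraints of the AC network with limits on the line flows, and solve the resulting convex problem with distributed sliding-mode laws. Their cost involves only the tie-lines, so it rarely determines the dispatch. Moreover, each regulation period starts from the set-points left by the preceding one. The division of work among the DERs is thus a function of the whole history of the signal. The analysis in [1] concerns one request at a time, and leaves this function undescribed.

The response of related systems to periodic inputs is well understood. In [2], the authors prove that bounded solutions of periodically forced subgradient flows approach solutions with the period of the input. Similar results hold for sweeping processes [3] and for networks of elastoplastic springs [4]. The author of [5] gives conditions under which such a network reduces to a Prandtl–Ishlinskii operator, whose memory has a simple description. Transition graphs of systems with return-point memory are studied in [6].

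Arbitrary inputs are treated in the literature on symbolic models. In [7], the authors approximate switched systems by finite ones under incremental asymptotic stability, which forces the remote past to be forgotten. The abstractions in [8] avoid this assumption, but they are nondeterministic and do not predict the state from the input alone. Perturbation bounds that are uniform in time are known for polyhedral reflection maps [9], [10] and for piecewise constant subgradient fields [11]. Finally, the authors of [12] identify the star-free languages as the regular languages captured by a class of recurrent neural cascades. Those systems are feedforward by design and contain bistable units. In a microgrid, all couplings act in both directions and the objective is convex.

In this paper, we ask which properties of the regulation history can be recovered from the set-points. To our knowledge, this question has not been considered, and the results above do not answer it.

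We make three contributions. First, for bounded requests, we replace the finite-horizon discretization result of [1] with a first-order bound that holds for all time. Second, for rational gains and finitely many request profiles, we construct deterministic finite models of arbitrary accuracy without the stability assumption of [7], and we prove that they can be taken counter-free. Third, we prove that this description is sharp: for an alphabet of long pulses and large enough gains, every counter-free automaton occurs in some microgrid. The networks used in the last result are large, and the set-point differences that carry the memory can be very small.

Section II presents the model, and Section III states the problem. Section IV bounds the memory of the control laws, and Section V shows that the bound is attained. Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries

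### A. Network Model

Consider a connected network of generator, load, and tie-line buses, with arbitrarily oriented lines. Add a ground node $o$, an arc from $o$ to each generator bus, and an arc from each load or tie-line bus to $o$. The line flows $f$, generator outputs $g$, loads $\ell$, and tie-line powers $p$ then form one vector $x\in\mathbb R^d$ of arc flows.

Let $B$ be the node-to-arc incidence matrix without the row of $o$, and let $I_a$ be the compact interval of admissible flows on arc $a$. For a fixed load, $I_a$ is a point. Given the requested tie-line powers $r$, which include the scheduled exchange, the convex problem of [1] is to minimize $\|p-r\|^2$ over

$$\mathcal F=\{x:\ Bx=0,\ x_a\in I_a\ \text{for all } a\}.$$

In [1], the intervals of the lines are obtained by tightening the thermal limits. The control laws depend on the electrical parameters only through these intervals, and we treat the intervals as data. Throughout, "feasible" means belonging to $\mathcal F$.

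### B. Control Laws

For gains $\alpha,\beta>0$, define

$$\Phi_r(x)=\|p-r\|^2+\beta\|Bx\|_1+\alpha\sum_a\operatorname{dist}(x_a,I_a).$$

In the sense of Filippov, the laws [1, (34)–(47)] with common gains are

$$\dot x\in-\partial\Phi_{r(t)}(x),\qquad x(0)=x^0, \tag{1}$$

where $r(t)$ is constant on consecutive periods of length $\tau$. This inclusion has a unique solution, which is locally Lipschitz [13]. The discretized laws [1, (48)–(51)], with a step $s$ that divides $\tau$, are

$$y[k+1]\in y[k]-s\,\partial\Phi_{r(ks)}(y[k]),\qquad y[0]=x^0. \tag{2}$$

### C. Regulation Histories and Automata

A *letter* is a finite nonempty sequence of requests, each held for one period. Let $\Sigma$ be a finite set of letters. A word $w\in\Sigma^*$ describes a regulation history. Let $T_w$ map the state of (1) before this history to the state after it, and put $x_w=T_w(x^0)$.

All automata are finite and deterministic, with a fixed initial state. We write $q_w$ for the state reached on $w$. An automaton is *counter-free* if there is an $m$ such that, for every word $w$, the words $w^m$ and $w^{m+1}$ act identically on its states. A language is *star-free* if it can be built from finite languages by union, complement, and concatenation. These are exactly the languages accepted by counter-free automata, and exactly those definable in first-order logic over the ordered positions of a word [14], [15].

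## III. Problem Statement

Consider a tie-line bus joined by uncongested lines to two generators with ranges $[0,1]$ and $[0,3]$, both initially at zero. Take large gains, and let each request be held until the motion settles. The request $2$ produces the dispatch $(1,1)$. The request $3$ produces $(1,2)$, and a subsequent request $2$ produces $(1/2,3/2)$. The dispatch therefore reveals something about an earlier request.

We say that a microgrid, with its gains and initial state, *remembers* a language $L\subseteq\Sigma^*$ if

$$\inf\{\|x_u-x_w\|:\ u\in L,\ w\notin L\}>0.$$

In this case, a single measurement of the set-points, at a precision independent of the length of the history, decides whether the history belongs to $L$. Our goal is to determine which languages can be remembered and, more generally, to describe the map $w\mapsto x_w$.

## IV. A Finite Model of the Control Laws

We begin by showing that discretization errors do not accumulate, however the requests vary.

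**Proposition 1.** *Fix a microgrid, gains $\alpha,\beta>0$, an initial state, and a bounded set of requests. There are $C_0,s^*>0$ such that, for every step $s\le s^*$ dividing $\tau$ and every signal with values in that set,*

$$\|y[k]-x(ks)\|\le C_0s\qquad\text{for all } k\ge0.$$

The constant $C_0$ may grow rapidly with the size of the network. In comparison, [1, Proposition 2] applies to a fixed time interval and gives no rate. Our first main result follows.

**Theorem 1.** *Fix a microgrid, rational gains $\alpha,\beta>0$, an initial state, and a finite alphabet $\Sigma$. For every $\varepsilon>0$, there are a counter-free automaton and a map $\hat x$ from its states to $\mathbb R^d$ such that*

$$\|x_w-\hat x(q_w)\|\le\varepsilon\qquad\text{for all } w\in\Sigma^*.$$

*In particular, every language that the microgrid remembers is star-free.*

Nonexpansiveness and convergence under periodic inputs would not suffice for this conclusion. For example, let two letters act on $[0,1]$ by small shifts $+a$ and $-b$, clipped at the endpoints, with $a/b$ irrational. Both properties hold. Along an input that keeps the state near $1/2$, any automaton repeats a state. The intervening word has a nonzero net shift, and repeating it drives the true state near an endpoint while the prediction stays fixed.

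The control laws obey a further restriction.

**Proposition 2.** *If two solutions of (1) start from different states and receive the same signal, then their difference converges as $t\to\infty$.*

Thus a stored bit cannot keep a train of pulses switched on in one solution and off in the other. This prevents the use of ordinary flip-flops, whose contents gate a clock indefinitely. Nevertheless, we show next that no star-free language is lost.

## V. Microgrids With Prescribed Memory

Fix an integer $A\ge2$ and a multiple $H$ of $\tau$ with $H\ge2\ln(8A)$. The *pulse alphabet* is $\Sigma_A=\{1,\dots,A\}$, where letter $j$ requests the power $j$ for time $H$ and then the power $0$ for time $H$.

**Theorem 2.** *For every counter-free automaton over $\Sigma_A$, there are a microgrid with one tie-line, two generators, and fixed loads, a feasible initial state, and a number $\Delta>0$ with the following properties for all $\alpha,\beta\ge2A$. The solution of (1) remains feasible. After any history $w$, the number $(g_1-g_2)/\Delta$ is within $1/4$ of an integer, and this integer determines $q_w$.*

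By Proposition 1, the same integer is obtained from the discretized laws when the step is small enough. Combining the two theorems answers the question of Section III.

**Corollary 1.** *A language over $\Sigma_A$ is remembered by some microgrid with one tie-line and rational gains if and only if it is star-free. Two generators suffice, and only the difference of their set-points needs to be measured.*

For instance, with two pulse heights, a microgrid can retain forever whether the first pulse was high, whether at least one hundred pulses were high, or whether two high pulses were ever adjacent. With rational gains, no microgrid can retain the parity of the number of high pulses, or whether they outnumber the low ones.

The measurement in Corollary 1 cannot always be reduced to a linear threshold with a positive margin. Consider the star-free language of words whose first and last letters agree. Apply $1212\cdots$ to the states reached after the letters $1$ and $2$. A separating linear functional would take alternating signs, bounded away from zero, on the difference of the two solutions. This contradicts Proposition 2.

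## VI. Conclusion

We studied how the dispatch selected by the laws of [1] depends on past requests. For rational gains and finite alphabets, counter-free automata describe this dependence to any accuracy. For long pulses and large gains, every such automaton is realized. The realization uses many cycles and some very narrow, possibly one-sided, line intervals, and we do not claim that typical feeders have an equally rich memory. It remains open which languages radial microgrids remember, and how large the resolution $\Delta$ can be for a given language.

## Appendix

We use two facts throughout. First,

$$\Phi_r(x)=\sum_{i=1}^J\phi_{r,i}(n_i^{\mathrm T}x),$$

where the functions $\phi_{r,i}:\mathbb R\to\mathbb R$ are convex and the nonzero integer vectors $n_i$ do not depend on $r$. Hence, almost everywhere,

$$\dot x=-\sum_i b_in_i,\qquad b_i\in\partial\phi_{r,i}(n_i^{\mathrm T}x). \tag{3}$$

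Second, convexity gives $\frac12\frac{d}{dt}\|x-x^0\|^2\le\Phi_r(x^0)-\Phi_r(x)$ along any solution. For bounded requests, the right-hand side is negative when $\|x\|$ is large. Therefore some closed ball $\mathcal B$ centered at $x^0$ is invariant under all such signals.

### Proof of Proposition 1

The following lemma is a variant of the Lyapunov constructions for polyhedral reflection maps in [9], [10].

**Lemma 1.** *There is a constant $C$, depending only on the vectors $n_i$, with the following property. Let $\delta>0$, and let $z$ be locally Lipschitz with $z(0)=0$. Suppose that, almost everywhere, $\dot z=\sum_i a_in_i$, where $a_in_i^{\mathrm T}z\le0$ whenever $|n_i^{\mathrm T}z|>\delta$. Then $\|z(t)\|\le C\delta$.*

*Proof.* By scaling, let $\delta=1$. Let $W$ range over the subspaces spanned by subsets of the $n_i$, including $\{0\}$, and let $Q_W$ be the orthogonal projection onto $W^\perp$. Put $\nu=\max_i\|n_i\|$ and $\mu=\min\{\|Q_Wn_i\|:n_i\notin W\}>0$. Define

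$$c_0=0,\qquad c_{k+1}=c_k+(\nu\sqrt{c_k}+2)^2/\mu^2,$$

$$V(z)=\max_W\left(c_{\dim W}+\|Q_Wz\|^2\right).$$

Suppose that $W$ attains the maximum and has dimension $k$. Comparison with $\{0\}$ gives $\|z-Q_Wz\|^2\le c_k$. For $n_i\notin W$, comparison with $W+\mathbb Rn_i$ gives

$$(n_i^{\mathrm T}Q_Wz)^2/\|Q_Wn_i\|^2\ge c_{k+1}-c_k.$$

Consequently,

$$|n_i^{\mathrm T}Q_Wz|\ge\nu\sqrt{c_k}+2\ge|n_i^{\mathrm T}(z-Q_Wz)|+2.$$

Thus $n_i^{\mathrm T}z$ exceeds $1$ in magnitude and has the sign of $n_i^{\mathrm T}Q_Wz$, so $a_in_i^{\mathrm T}Q_Wz\le0$. For $n_i\in W$, this product is zero.

At almost every time, the derivative of $V(z(t))$ equals that of any maximizing term, namely $2\sum_i a_in_i^{\mathrm T}Q_Wz\le0$. Hence $\|z(t)\|^2\le V(z(t))\le V(0)\le c_d$. ∎

For later use, we allow each coefficient $b_i[k]$ of the discrete law to be a subgradient of $\phi_{r,i}$ at a point within $\zeta\in[0,1]$ of $n_i^{\mathrm T}y[k]$. Let $G$ bound the resulting velocities when $y[k]$ is within distance $1$ of $\mathcal B$. Put $\delta=\nu Gs+\zeta$, and assume that $C\delta\le1$.

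Let $y(t)$ interpolate the iterates linearly, and let $z=y-x$. Suppose that $y[0],\dots,y[k]$ are within distance $1$ of $\mathcal B$. Up to time $(k+1)s$, each discrete coefficient is then a subgradient at a point within $\delta$ of $n_i^{\mathrm T}y(t)$. If $n_i^{\mathrm T}z>\delta$, this point exceeds $n_i^{\mathrm T}x(t)$. By monotonicity of subgradients, the coefficient of $n_i$ in $\dot z$ is nonpositive. The case $n_i^{\mathrm T}z<-\delta$ is symmetric. Lemma 1 gives

$$\|y(t)-x(t)\|\le C(\nu Gs+\zeta) \tag{4}$$

up to time $(k+1)s$. In particular, $y[k+1]$ is within distance $1$ of $\mathcal B$. By induction, (4) holds for all time. Taking $\zeta=0$ proves the proposition. ∎

### Proof of Proposition 2

Let $z$ be the difference of the solutions. By (3), $\dot z=\sum_i a_in_i$ with $a_in_i^{\mathrm T}z\le0$ for every $i$. Thus $\|z\|$ is nonincreasing.

For $v\in\mathbb R^d$, choose $\rho(v)>0$ such that $n_i^{\mathrm T}z/n_i^{\mathrm T}v\ge1/2$ whenever $\|z-v\|\le\rho(v)$ and $n_i^{\mathrm T}v\ne0$. In this ball, $a_in_i^{\mathrm T}v\ge2a_in_i^{\mathrm T}z$ for all $i$, and so

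$$\frac{d}{dt}\left(\|z-v\|^2+\|z\|^2\right)=2\sum_i a_in_i^{\mathrm T}(2z-v)\le0.$$

Integrate until time $t$ or the first exit from the ball, and use the monotonicity of $\|z\|$. For $t\ge t_0$, this gives

$$\min\{\|z(t)-v\|^2,\rho(v)^2\}\le\|z(t_0)-v\|^2+\|z(t_0)\|^2-\|z(t)\|^2. \tag{5}$$

The inequality is immediate if $z(t_0)$ is outside the ball.

Now let $v$ be a limit point of $z(t)$ as $t\to\infty$. Since $\|z\|$ converges, a suitable $t_0$ makes the right-hand side of (5) arbitrarily small for all $t\ge t_0$. Hence $z(t)\to v$. ∎

### Proof of Theorem 1

We first construct a finite model, and then remove its counters.

*Step 1: A finite model.* Let $m$ be a large common multiple of the denominators of $\alpha$ and $\beta$. In (2), choose the subgradient $0$ for each penalty term at its kinks, and round each coefficient $2(p_i-r_i)$ to a nearest multiple of $1/m$ by a fixed rule. The rounded value is the exact derivative at a point within $1/m$ of $p_i$. By (4), for small $s$ and large $m$, the iterate $y_w$ after a history $w$ satisfies

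$$\|y_w-x_w\|\le\varepsilon/2\qquad\text{for all } w. \tag{6}$$

The iterates are bounded and lie in $x^0+(s/m)\mathbb Z^d$. The points $y_w$ are therefore the states of an automaton. Let $M$ be its transition monoid and $\varphi:\Sigma^*\to M$ the natural morphism. Write $y_w=Y(\varphi(w))$.

*Step 2: Limits of transition maps.* The maps $T_w:\mathcal B\to\mathcal B$ are nonexpansive. By the Arzelà–Ascoli theorem, their closure $\mathcal S$ in the uniform norm is compact. It is a monoid with a continuous product, which we take to be composition in chronological order. We claim that

$$T^{k+1}x-T^kx\to0\qquad\text{for all } T\in\mathcal S,\ x\in\mathcal B. \tag{7}$$

Fix $x,x'\in\mathcal B$, and put $v=x-x'$. For $T=T_w$, inequality (5) with $t_0=0$ reads

$$\min\{\|Tx-Tx'-v\|^2,\rho(v)^2\}\le\|v\|^2-\|Tx-Tx'\|^2.$$

Since $\rho(v)$ does not depend on $w$, this extends to every $T\in\mathcal S$. Hence, if $T$ preserves the distance between two points, it preserves their difference.

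The norms $\|T^{k+1}x-T^kx\|$ are nonincreasing, with some limit $\lambda$. If $x'$ is a limit point of $T^kx$, then $\|T^{j+1}x'-T^jx'\|=\lambda$ for every $j$. All the vectors $T^{j+1}x'-T^jx'$ are therefore equal. Since the orbit is bounded, $\lambda=0$, which proves (7).

*Step 3: Removing the counters.* Subsets of $M$ are multiplied elementwise, and $Z^\omega$ denotes the idempotent power of $Z\subseteq M$. We use Henckell's theorem [16], [17, Theorem 2.3] in the following form.

**Theorem 3** (Henckell). *Let $\varphi$ be a morphism from $\Sigma^*$ onto a finite monoid $M$. Let $\mathcal Z$ be a family of subsets of $M$ that contains the singletons and is closed under subsets, products, and $Z\mapsto\bigcup_{k\ge1}Z^\omega Z^k$. Then there is a counter-free automaton such that $\{\varphi(w):q_w=q\}\in\mathcal Z$ for each state $q$.*

In the terminology of [17], $\mathcal Z$ contains all aperiodic pointlike sets. The automaton is a product of one witness for each of the finitely many sets that are not pointlike.

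Let $R$ be the closure of $\{(\varphi(w),T_w):w\in\Sigma^*\}$ in $M\times\mathcal S$. It is a closed submonoid. Let $\mathcal Z$ consist of the sets $Z$ for which $Z\times\{T\}\subseteq R$ for some $T\in\mathcal S$. This family contains the singletons and is closed under subsets and products.

Suppose that $Z\times\{T\}\subseteq R$, and let $E$ be a limit point of $T^{k!}$. Since $Z^{k!}=Z^\omega$ for large $k$, we have $Z^\omega\times\{E\}\subseteq R$. By (7), $E$ followed by $T$ equals $E$. Thus $Z^\omega Z^k\times\{E\}\subseteq R$ for every $k$, which is the remaining closure property.

Take the automaton of Theorem 3. For each state $q$, there is $T^{(q)}\in\mathcal S$ such that $(\varphi(w),T^{(q)})\in R$ whenever $q_w=q$. Define $\hat x(q)=T^{(q)}x^0$. By (6) and continuity, $\|Y(h)-Tx^0\|\le\varepsilon/2$ for all $(h,T)\in R$. Therefore

$$\|x_w-\hat x(q_w)\|\le\|x_w-y_w\|+\|Y(\varphi(w))-\hat x(q_w)\|\le\varepsilon.$$

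Finally, suppose that $L$ is remembered, and choose $2\varepsilon$ smaller than the infimum in Section III. Words that reach the same state are then all in $L$ or all outside it. Thus a counter-free automaton accepts $L$, and $L$ is star-free. ∎

### Proof of Theorem 2

The proof has four steps. We simulate the automaton with registers that can be read only by overwriting them, and build these registers from hysteresis operators. We then describe the sliding motion of (1), and use it to embed the operators in a network.

*Step 1: Register machines.* A *register* holds a bit $m$, initially $0$. At each step, it receives two command bits $w_0,w_1$, which are not both $1$. It outputs $(w_0\vee w_1)\wedge m$, and then replaces $m$ with $b$ if $w_b=1$. An idle register thus reveals nothing. A *register machine* is an acyclic circuit of Boolean gates and registers that receives one encoded letter per step. Its *contents* are the bits held by its registers.

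**Lemma 2.** *For every counter-free automaton, there is a register machine whose contents after $w$ determine $q_w$.*

*Proof.* Let $\mathcal W_0$ be the trivial monoid. Let $\mathcal W_n$ consist of the maps of $\{0,1\}\times\{0,1\}^{n-1}$ of the form

$$(b,v)\mapsto(\theta(b),t^b(v)),$$

where $t^0,t^1\in\mathcal W_{n-1}$ and $\theta$ is the identity or a constant. The Krohn–Rhodes theorem [18] states that the transition monoid of a counter-free automaton is a homomorphic image of a submonoid of some $\mathcal W_n$. After lifting each letter to that submonoid, it suffices to construct a machine $\mathcal M_n$, with alphabet $\mathcal W_n$, whose contents determine the product of its inputs.

We use induction on $n$, with a factorization of the input similar to that in [19]. The case $n=0$ needs no registers. Call an input a *break* if its map $\theta$ is constant. Fix an initial first coordinate $b_0$. Take one register $F$, which stores the current first coordinate plus $b_0$ modulo $2$, and three copies $\mathcal M^0,\mathcal M^1,\mathcal M^*$ of $\mathcal M_{n-1}$.

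On an input that is not a break, leave $F$ idle, feed $t^0$ to $\mathcal M^0$ and $t^1$ to $\mathcal M^1$, and feed the identity to $\mathcal M^*$.

On a break, update $F$, whose output reveals the old first coordinate $b$. Override the commands in $\mathcal M^0$ and $\mathcal M^1$ by writing $0$ to every register. This reveals their contents and returns both copies to their initial states. Boolean gates can now compute the product held by $\mathcal M^b$, followed by the current $t^b$. Feed this element of $\mathcal W_{n-1}$ to $\mathcal M^*$.

The circuit is acyclic. At every step, $F$ gives the current first coordinate $b$. The copy $\mathcal M^*$ gives the action on the other coordinates through the last break, and $\mathcal M^b$ gives the action since then. The contents thus determine the product on $\{b_0\}\times\{0,1\}^{n-1}$. Placing the machines for $b_0=0$ and $b_0=1$ side by side gives $\mathcal M_n$. ∎

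*Step 2: Play circuits.* Let $I=[l,h]$ contain $0$, and let $N_I$ denote its normal cone. For a locally Lipschitz signal $u$ with $u(0)=0$, the *stop* $S_I(u)$ is the unique solution $\sigma$ of

$$\dot u-\dot\sigma\in N_I(\sigma),\qquad\sigma(0)=0.$$

The *play* is $P_I(u)=u-S_I(u)$. It stays in $[u-h,u-l]$ and moves only when an endpoint of this interval pushes it. In the supremum norm on any interval $[0,t]$, the play is $1$-Lipschitz and the stop is $2$-Lipschitz [20].

A *play circuit* is a finite list of signals. The first is $p$, and each later one is an integer linear combination of earlier signals or a play of an earlier signal. The last is the output. Such a circuit can also form stops.

We say that $p$, with $p(0)=0$, *follows* a history if, during each letter $j$, it rises monotonically to a peak in $[j-1/8,j]$ and then falls monotonically to a value in $[0,1/8]$.

**Lemma 3.** *For every register machine over $\Sigma_A$, there is a play circuit such that, whenever $p$ follows a history, the output at the end of each letter is $\sum_i2^im_i$, where the $m_i$ are the current contents.*

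*Proof.* Let $K$ be a large integer, and define the clocks

$$c_i=S_{[0,i]}(-4Kp)-S_{[0,i-1]}(-4Kp),\qquad i=1,\dots,K.$$

They vanish until the first peak. While $p$ descends its first $1/4$ unit from any peak, $c_1,\dots,c_K$ rise from $0$ to $1$, one after another. While $p$ ascends its first $1/4$ unit in the next letter, they return to $0$ in the same order. They are constant at all other times.

Let *slot $k$* run from the $k$th peak to the next. A *bit of phase $i$* is a signal that vanishes before the first peak and equals $b_kc_i$ in slot $k$, where $b_k\in\{0,1\}$ is its value in that slot.

*Gates.* If $u$ has phase $i$, then $c_i-u$ is its negation. If $v$ has phase $j>i$, then $P_{[0,1]}(u+v)$ is their conjunction, with phase $j$. Indeed, if both values are $1$, the play is pushed up by the rise of $v$ and down by the fall of $v$. Otherwise $0\le u+v\le1$, and it stays at $0$. Here the play acts as a Muller C-element. Conjunction with $c_j$ moves a bit to any later phase $j$, so all Boolean gates are available.

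*Inputs.* For $2\le j\le A$, let $y=P_{[0,j-1/2]}(p)$ and $u=S_{[0,1]}(4y)$. We have $0\le y\le p$, so $y\le1/8$ at the end of each letter. During a letter smaller than $j$, the signal $y$ cannot increase, and $u$ stays at $0$.

During a letter at least $j$, the signal $y$ rises to at least $3/8$, and it rises only while $p\ge3/2$. It then stays constant until $p$ has dropped by $j-1/2\ge3/2$, and finally falls to at most $1/8$. Thus $u$ rises to $1$ while the clocks are low, and returns to $0$ while they are high. It follows that $P_{[0,1]}(u+c_1)$ is a bit of phase $1$ whose $k$th value indicates that the $k$th letter is at least $j$. These bits encode the letter.

*Latches.* Let $u$ and $v$ be bits whose values are never both $1$. Let $v$ have phase $j$, and let $v'$ be its copy of phase $j+1$. Define

$$\Lambda=P_{[-1,1]}(2u-v),\qquad \Lambda'=P_{[-1,1]}(2u+v-v').$$

Suppose that both equal $m\in\{0,1\}$ at the start of a slot. If neither bit is active, they do not move. If $u$ is active, they move identically to $1$ during its rise and remain there.

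If $v$ is active, then $\Lambda=m(1-c_j)$ while $c_j$ rises, and $\Lambda=0$ afterwards. The input of $\Lambda'$ lies in $[0,1]$ until $c_j$ begins to fall, so $\Lambda'$ stays at $m$. While $c_j$ falls, this input is $c_j-1$, and $\Lambda'=mc_j$. Afterwards $\Lambda'=0$.

In every case, the two signals agree again at the end of the slot, and $\Lambda'-\Lambda$ is a bit of phase $j$ with value $v\wedge m$. We have obtained a latch that is set by $u$, and read and cleared by $v$. Replacing $P_{[-1,1]}$ with $1+P_{[0,2]}$ gives a latch that starts at $1$. The added constant cancels in $\Lambda'-\Lambda$.

*Registers.* Use one latch that starts at $0$, is set by $w_1$, and is read by $w_0$. It holds $m$ and emits $e_1=w_0\wedge m$. Use a second latch that starts at $1$, with the commands interchanged. It holds $\neg m$ and emits $e_0=w_1\wedge\neg m$. The register output is $e_1\vee(w_1\wedge\neg e_0)$.

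Since the machine is finite and acyclic, some $K$ provides enough phases. At the end of each letter all clocks have risen, so the signal $\Lambda$ of the first latch of each register equals the updated content. The required output is an integer combination of these signals. ∎

*Step 3: The sliding motion.* Feasibility of the trajectory is asserted in [1, Proposition 1]. We give an independent proof for one tie-line, which also provides the equations we need. They have the form of the spring network equations in [4].

**Lemma 4.** *Consider a microgrid with one tie-line, whose interval contains $[0,A]$ in its interior. Let $x^0$ be feasible with $p(0)=0$, let the requests lie in $[0,A]$, and let $\alpha,\beta\ge2A$. Then $x(t)$ is feasible, and $p$ moves monotonically toward the current request without crossing it. At almost every time, there are potentials $\pi_i$, with $\pi_o=0$, such that*

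$$\pi_i-\pi_j-\dot x_a\in N_{I_a}(x_a) \tag{8}$$

*for every arc $a=(i,j)$ other than the tie-line. If the tie-line lies on a cycle of four arcs whose flows are strictly within their limits, then $|\dot p|\ge|r-p|/2$.*

*Proof.* Let $e$ be the coordinate vector of the tie-line, and put $\kappa=2(r-p)$. Consider the solution of the projected system $\dot x\in\kappa e-N_{\mathcal F}(x)$, which exists by [13]. We show that it solves (1).

At a time of differentiability, $\dot x$ is orthogonal to $N_{\mathcal F}(x)$, and $\dot x_a=0$ on every arc at a limit. Hence $\kappa\dot p=\|\dot x\|^2\ge\dot p^2$. Thus $\dot p$ lies between $0$ and $\kappa$. This gives the stated monotonicity, together with $p\in[0,A]$ and $|\kappa|\le2A$.

Since $N_{\mathcal F}(x)=\operatorname{range}B^{\mathrm T}+\prod_aN_{I_a}(x_a)$, there are potentials satisfying (8) and $\dot p=\kappa+\pi_\star$, where $\star$ is the tie-line bus. In particular, $|\pi_\star|\le2A$.

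Decompose the circulation $\dot x$ into cycles that agree with its direction on each arc. Along every moving arc other than the tie-line, the potential strictly decreases in this direction. Each cycle therefore uses the tie-line, and all its potentials lie between $0$ and $\pi_\star$.

Now clip every potential to the interval between $0$ and $\pi_\star$. This does not affect moving arcs. On any other arc, it multiplies the potential difference by a number in $[0,1]$, which preserves (8). The potentials and the left-hand sides of (8) are now at most $2A$ in magnitude. They therefore supply subgradients of the two penalty terms, and $\dot x\in-\partial\Phi_r(x)$. By uniqueness, $x$ is the solution of (1).

On a cycle of four arcs as in the statement, the signed sum of the velocities is $\kappa$. Hence $\kappa^2\le4\|\dot x\|^2=4\kappa\dot p$, which proves the last claim. ∎

*Step 4: The network.*

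**Lemma 5.** *For every play circuit, there are a microgrid as in Lemma 4, with two generators and fixed loads, and a number $\Delta>0$ with the following properties. For all $\alpha,\beta\ge2A$ and all signals with values in $[0,A]$, we have $|\dot p|\ge|r-p|/2$ almost everywhere, and $(g_1-g_2)/\Delta$ is always within $1/4$ of the circuit's output on the input $p$.*

*Proof.* We first write the circuit as a triangular system

$$6z_j+2S_j(z_j)=6p\,\mathbf 1_{j=0}+\sum_{i<j}a_{ij}z_i,\qquad j=0,\dots,n. \tag{9}$$

Here $n\ge1$, the $a_{ij}$ are integers, $z_n$ is the output, and each $S_j$ is either zero or a stop with interval $J_j$, with $S_0=0$.

Linear combinations already have this form. For a play of $u$, introduce

$$z=u+\tfrac13P_I(u)=S_I(u)+\tfrac43P_I(u).$$

Since $N_I$ is a cone, the defining inclusion of the stop gives $S_I(z)=S_I(u)$. Thus $6z+2S_I(z)=8u$ and $P_I(u)=3(z-u)$, which yields two equations of the form (9).

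Let $1/\eta$ be a large common multiple of the nonzero $|a_{ij}|$, and put $Q=A+2$. Construct the network as follows.

1. Create buses $j^+$ and $j^-$ for each $j$, and six hub buses. Join $j^+$ and $j^-$ to all six hubs if $j<n$, and to the first five hubs if $j=n$.
2. If $S_j\ne0$, add a *memory line* from $j^+$ to $j^-$ with interval $\eta^jJ_j/6$.
3. If $a_{ij}\ne0$, add two paths through new buses, each with $k_{ij}=1/(|a_{ij}|\eta^{j-i})$ lines. They join $i^\pm$ to $j^\pm$ if $a_{ij}>0$, and $i^\pm$ to $j^\mp$ if $a_{ij}<0$.
4. Attach the tie-line, with interval $[-1,A+1]$, to $0^-$. Place generator $1$ at $n^-$ and generator $2$ at $n^+$. Place a fixed load $2Q$ at the first hub, and zero loads at all remaining buses.

Initially, each generator sends $Q$ directly to the first hub, and all other lines and the tie-line carry zero. Call the generator arcs and the lines other than memory lines *ordinary*. Give each ordinary arc the interval of radius $Q$ centered at its initial flow. For small $\eta$, the absolute flows on the memory lines sum to at most $1$.

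Apply Lemma 4. Until an ordinary arc reaches a limit, (8) gives $\dot x_a=\pi_i-\pi_j$ on all ordinary arcs. These arcs connect every bus to the ground, so they determine $\pi$. With $U(t)=\int_0^t\pi$, we obtain

$$x_a-x_a^0=U_i-U_j\qquad\text{on ordinary arcs.}$$

These deviations form an acyclic flow. Its sources and sinks come from the tie-line and the memory lines, so its total supply is at most $A+1$. Every deviation is therefore at most $A+1<Q$ in magnitude, and no ordinary arc ever reaches a limit. The cycle through $o$, $n^+$, the first hub, and $0^-$ gives the bound on $|\dot p|$.

Put $D_j=U_{j^+}-U_{j^-}$ and $\hat z_j=6D_j/\eta^j$. By (8) and scaling, the flow on memory line $j$ is $\eta^jS_j(\hat z_j)/6$.

Subtract the balance equation at $j^-$ from that at $j^+$. Each adjacent hub contributes $D_j$. For $j=n$, the generators contribute $g_1-g_2=D_n$ in place of the sixth hub. The memory line contributes twice its flow. A pair of paths between $i$ and $j$ contributes $(D_j-\operatorname{sgn}(a_{ij})D_i)/k_{ij}$ at $j$, and symmetrically at $i$. The total equals $p\,\mathbf 1_{j=0}$. After multiplication by $6/\eta^j$, we find that $\hat z$ satisfies (9) with the additional term

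$$E_j=-\sum_{i<j}|a_{ij}|\eta^{j-i}\hat z_j+\sum_{l>j}\left(a_{jl}\eta^{2(l-j)}\hat z_l-|a_{jl}|\eta^{l-j}\hat z_j\right)$$

on the right-hand side.

Let $\|\cdot\|_t$ denote the supremum norm on $[0,t]$. Below, $C_1,C_2,C_3$ depend only on the circuit and on $A$. We have $\|E_j\|_t\le C_1\eta\max_l\|\hat z_l\|_t$. Since $0\le p\le A$, we also have $\|z_j\|_t\le C_2$. Because stops are $2$-Lipschitz, subtracting the two systems gives

$$2\|\hat z_j-z_j\|_t\le\sum_{i<j}|a_{ij}|\,\|\hat z_i-z_i\|_t+\|E_j\|_t.$$

Put $\epsilon_t=\max_j\|\hat z_j-z_j\|_t$, which is finite. Induction on $j$ yields $\epsilon_t\le C_3\eta(C_2+\epsilon_t)$. For small $\eta$, it follows that $\epsilon_t\le1/4$ for every $t$ and every signal. Finally, $g_1-g_2=\Delta\hat z_n$ with $\Delta=\eta^n/6$. ∎

To finish the proof of Theorem 2, apply Lemmas 2, 3, and 5 in turn. At the end of each hold, $|p-r|\le Ae^{-H/2}\le1/8$. By Lemma 4, $p$ therefore follows the history. Hence $(g_1-g_2)/\Delta$ is within $1/4$ of $\sum_i2^im_i$ after every word, and this integer determines $q_w$. ∎

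### Proof of Corollary 1

Necessity is part of Theorem 1. For sufficiency, apply Theorem 2, with $\alpha=\beta=2A$, to a counter-free automaton accepting $L$. A word in $L$ and a word outside $L$ reach different states, and hence produce different integers. Their values of $g_1-g_2$ differ by at least $\Delta/2$. ∎
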